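# Spectral Pseudo-Synchronization: The Sample Cost of Consistent Gradient Descent without Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-communication training relies on workers still holding similar models when they are finally averaged. PALSGD (Naganuma et al., 2025) promotes this with a communication-free pull toward a stale global model, but its analysis assumes strong convexity. Under negative curvature, the gap between workers can grow exponentially. We determine how far this growth can be prevented.

We assume smooth sample losses, bounded gradient variance and a Lipschitz Hessian. Workers share a random seed, draw independent samples and may evaluate sample Hessians. They must follow $H$ steps of gradient descent with step size $\alpha$, up to small corrections, and finish close together. If the $i$-th smallest Hessian eigenvalue is everywhere at least $-\lambda_i$, the optimal worst-case number of samples is

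$$\exp\Big(\Theta\big(\min_{r\ge1}\{\log r+\alpha H\lambda_{r+1}\}\big)\Big),$$

up to factors polynomial in $H$ and logarithmic in the dimension, with the other parameters fixed. The upper bound comes from a new pseudo-synchronization step that cancels the $r$ most unstable directions. The lower bound covers every procedure for this task.

As an application, consider Polyak–Łojasiewicz objectives with at most $r$ significantly negative eigenvalues. After a polynomial number of samples, a single All-Reduce gives linear speedup on them, up to logarithms.

## 1 Introduction

Data-parallel training spends much of its time keeping model replicas identical. Local SGD (Stich, 2018) and DiLoCo (Douillard et al., 2023) save communication by letting the replicas separate for $H$ steps. The difficulty is that the replicas drift, and on a nonconvex loss the average of distant models can be poor.

Naganuma et al. (2025) proposed to counter drift with *pseudo-synchronization*, a local operation that imitates synchronization and sends nothing. Their experiments concern deep networks, while their theorem concerns strongly convex losses, where gradient steps already pull workers together. The proposal therefore raises a basic question: **on which nonconvex losses can workers remain consistent without communicating?**

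We answer this for workers that approximately follow gradient descent on a smooth loss with a Lipschitz Hessian. The answer depends on the decay of the *negative* Hessian eigenvalues. The positive eigenvalues only need to be bounded.

We prove three results, under the assumptions of Section 6:

- **A new pseudo-synchronization step.** A shared seed and sample Hessians reduce the divergence factor from $e^{\alpha H\lambda_1}$ to $e^{\alpha H\lambda_{r+1}}$, for any $r$. Apart from powers of $H$ and a logarithm of the dimension, the sample overhead is linear in $r$. It is quadratic for the polynomial-time version (Algorithm 1 and Theorem 1).
- **A matching lower bound.** For this task, no procedure improves the tradeoff by more than a constant in the exponent and powers of $H$ (Theorem 2 and Corollary 1).
- **Linear speedup with one All-Reduce.** Suppose the objective satisfies the $\mu$-Polyak–Łojasiewicz (PL) inequality and has at most $r$ eigenvalues below $-\mu/8$. Then $K$ workers with $T$ samples each reach error $\tilde O(\sigma^2/(\mu KT))$ with any fixed confidence, once $T$ exceeds a polynomial threshold (Theorem 3).

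## 2 Background

A short calculation shows the limitation of a stale anchor. With inner SGD, anchor $a$ and mixing rate $\eta$, the expected PALSGD update is

$$x\mapsto x-\alpha\big(\nabla F(x)+\eta(x-a)\big).$$

Take $F(x)=-x_1-\frac\lambda2x_2^2$, start at $a=0$, and let $\alpha\eta,\alpha\lambda\le1$. Expected progress along $x_1$ is at most $1/\eta$, whereas gradient descent advances by $\alpha H$. Keeping half of that progress forces $\eta\le2/(\alpha H)$.

A gap along $x_2$ is then multiplied in expectation by $(1+\alpha\lambda-\alpha\eta)^H$. This is $e^{\Omega(\alpha H\lambda)}$ once $\alpha H\lambda\ge4$. So one unstable direction already forces a choice between progress and stability. Our method handles this example at polynomial cost.

## 3 Preliminaries

Let $F(x)=\mathbb E_{\xi\sim\mathcal D}f(x,\xi)$ on $\mathbb R^d$. Unmarked norms are Euclidean or operator norms. The letters $c,C$ denote positive universal constants.

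### 3.1 Training between Synchronizations

The workers start from a common point $x^{(0)}$ and share a random seed. Each draws $T$ independent samples from $\mathcal D$. A worker knows $f$ and may compute anything from its own samples and the seed. No messages are sent.

### 3.2 The Consistency Problem

Workers could agree by never moving, so we also require them to train. An **$\varepsilon$-path** is a sequence $x^{(0)},\dots,x^{(H)}$ such that

$$\|x^{(t+1)}-x^{(t)}+\alpha\nabla F(x^{(t)})\|\le\alpha\varepsilon\qquad(0\le t<H).$$

The allowance $\varepsilon$ covers both gradient noise and deliberate corrections. If $F$ is $L$-smooth and $\alpha\le1/L$, every $\varepsilon$-path satisfies

$$F(x^{(t+1)})\le F(x^{(t)})-\tfrac\alpha2\|\nabla F(x^{(t)})\|^2+\tfrac\alpha2\varepsilon^2.\tag{1}$$

Its average squared gradient is thus at most $2(F(x^{(0)})-\inf F)/(\alpha H)+\varepsilon^2$.

Two workers are **consistent** if both output endpoints of $\varepsilon$-paths and the outputs are within distance $\delta$.

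## 4 Related Work

### 4.1 Local SGD and One-Shot Averaging

Woodworth et al. (2021) determine the min-max rate of smooth convex optimization with intermittent communication, up to logarithms. Khaled et al. (2025) analyze outer optimizers in that setting. Zhang et al. (2013) and Spiridonoff et al. (2021) obtain linear speedup from one average by working around a unique minimizer. Theorem 3 allows a curved set of minimizers, so the workers must also select nearly the same one.

Frankle et al. (2020) study empirically when independently trained networks can be interpolated. Zhu et al. (2025) study a single final merge in decentralized training, with some communication before it.

### 4.2 Reproducibility and Replicability

The closest theory is that of Ahn et al. (2022), who bound the distance between independent runs of convex optimization. Zhang et al. (2023) extend it to accelerated and convex-concave settings. Theorem 1 is a nonconvex counterpart that uses a shared seed.

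Impagliazzo et al. (2022) use shared randomized rounding to obtain identical outputs, and we borrow that device. Exact agreement has a cost that grows with the dimension even for mean estimation (Hopkins et al., 2024). Rounding whole gradients therefore cannot give our bound.

If the *entire* Hessian has small trace norm, one can optimize using a few random projections of the gradient (Malladi et al., 2023; Yue et al., 2023), and those projections could be rounded. Our result also allows all but $r$ eigenvalues to equal $L$.

### 4.3 Control of Unstable Directions

Stabilizing chaos through small interventions in unstable directions is due to Ott et al. (1990). The data-rate theorem (Nair and Evans, 2004) charges communication only for unstable modes. Here there is no channel and no known target trajectory, and each worker estimates the unstable directions privately.

Our ball rounding follows Charikar et al. (1998). The lower bound uses Fourier features (Rahimi and Recht, 2007), random projection of manifolds (Baraniuk and Wakin, 2009), and the hypercontractive argument of Bogdanov and Mossel (2011).

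## 5 Proposed Method: Spectral Pseudo-Synchronization

Write $\mathrm{eig}_i(A)$ for the $i$-th smallest eigenvalue of a symmetric matrix $A$, with $\mathrm{eig}_i=+\infty$ for $i>d$. Let $B_+$ denote the positive part of $B$, and define

$$s(A)=\min\{0,\mathrm{eig}_{r+1}(A)\},\qquad N_r(A)=(s(A)I-A)_+.$$

> **Algorithm 1: Spectral Pseudo-Synchronization (worker $k$)**
>
> **Data:** $x_k^{(0)}=x^{(0)}$, step size $\alpha$, rank $r$, batch size $b$, sketch size $m$, rounding scale $\tau$.
>
> For $t=0,\dots,H-1$:
>
> 1. From $b$ fresh samples, compute the average gradient $\hat g$ and average Hessian $\hat A$ at $x_k^{(t)}$.
> 2. From the shared seed, draw a fresh $S_t\in\mathbb R^{m\times d}$ with independent $\mathcal N(0,1/m)$ entries, and an independent rounding map $Q_t$ on $\mathbb R^m$.
> 3. With $\zeta_t(x)=S_t^\top(S_tx-Q_t(S_tx))$, set
> $$x_k^{(t+1)}=x_k^{(t)}-\alpha\hat g-\alpha N_r(\hat A)\,\zeta_t(x_k^{(t)}).$$

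### 5.1 A Fresh Anchor without Communication

Nearby workers usually round their sketches to the same point. That point acts as a common anchor, and it is renewed at every step. We use either of two maps:

- **Grid rounding** returns the nearest point of a uniformly shifted cubic grid of side $2\tau$.
- **Ball rounding** draws a unit-rate Poisson process on $\mathbb R^m\times[0,\infty)$. It returns the location of the earliest point within radius $\tau\sqrt m$ of the input.

### 5.2 Canceling Negative Curvature

When the anchors agree, $\zeta_t(x)-\zeta_t(y)=S_t^\top S_t(x-y)$, and $\mathbb ES_t^\top S_t=I$. The gap between workers then evolves as though the Hessian $A$ were $A+N_r(A)$, whose eigenvalues are all at least $s(A)$.

For a single worker, the correction has mean zero and root-mean-square size at most $L\tau\sqrt r$. A small $\tau$ thus leaves training almost undisturbed while retaining the full stabilizing effect. The batch size must be large enough to make anchor mismatches rare.

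### 5.3 Implementation Details

The correction needs the lowest $r+1$ eigenpairs of the minibatch Hessian, which we treat as computed exactly. With grid rounding, a step takes polynomial time. Ball rounding needs fewer samples, but we do not give an efficient implementation of it.

## 6 Theoretical Results

Fix $L,\rho,\sigma,\varepsilon,\delta>0$, a step size $0<\alpha\le1/L$, and a profile $L\ge\lambda_1\ge\dots\ge\lambda_d\ge0$. Set $\lambda_i=0$ for $i>d$. Proofs are in Appendix A.

**Assumption 1 (Smooth Samples).** Each $f(\cdot,\xi)$ is $C^2$, with $\|\nabla^2f(x,\xi)\|\le L$.

**Assumption 2 (Bounded Variance).** For all $x$, $\mathbb E\|\nabla f(x,\xi)-\nabla F(x)\|^2\le\sigma^2$.

**Assumption 3 (Lipschitz Hessian).** For all $x,y$, $\|\nabla^2F(x)-\nabla^2F(y)\|\le\rho\|x-y\|$.

**Assumption 4 (Negative Spectrum).** For all $x$ and $i$, $\mathrm{eig}_i(\nabla^2F(x))\ge-\lambda_i$.

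Let $\ell_-$ and $\ell_+$ be the smallest and largest of the three lengths $\delta$, $\varepsilon/L$ and $L/\rho$. Put

$$\Gamma=\frac{\sigma^2}{L^2\ell_-^2}+\log(2ed).$$

**Theorem 1 (Consistency without Communication).** Suppose Assumptions 1–4 hold, and let $r\ge1$ and $\beta\in(0,1)$. With the parameters of Appendix A.1, Algorithm 1 with ball rounding uses

$$T\le C\,r\,e^{2\alpha H\lambda_{r+1}}\,H^5\beta^{-3}\,\Gamma$$

samples per worker. There is a sequence $(y^{(t)})$, determined by $F$ and the seed, such that for each worker $k$, with probability at least $1-\beta$:

- both $(x_k^{(t)})$ and $(y^{(t)})$ are $\varepsilon$-paths;
- $\|x_k^{(t)}-y^{(t)}\|\le\delta/2$ for all $t\le H$.

With grid rounding, the same holds with $rH^5$ replaced by $r^2H^6$.

Replacing $\beta$ by $\beta/K$ covers $K$ workers at once.

Let $T^*$ be the least positive integer $T$ for which some procedure makes two workers consistent with probability at least $1/2$ on every instance satisfying Assumptions 1–4.

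**Theorem 2 (Lower Bound).** If $r\le d$, $\alpha H\lambda_r\ge C$ and $r\ge C(\alpha H\lambda_r)^2$, then

$$T^*\ge\frac{c\,\sigma^2}{L^2\ell_+^2H^4}\min\{r,\ e^{c\alpha H\lambda_r}\}.$$

The hard instances have additive Gaussian gradient noise, and their Hessian is known to the workers. The obstruction is therefore statistical, and unlimited computation does not remove it.

**Corollary 1 (Spectral Law).** Let $\Lambda=\min_{r\ge1}\{\log r+\alpha H\lambda_{r+1}\}$. There are $c',C'>0$, depending only on $L,\rho,\sigma,\varepsilon,\delta$, such that

$$c'H^{-4}e^{c\Lambda}\le T^*\le C'H^5e^{2\Lambda}\log(2d).$$

Moreover, for $\alpha=1/L$:

1. If $\lambda_r=L$, $\lambda_{r+1}=0$ and $H\ge C\log r$, then $c'H^{-4}r\le T^*\le C'H^5r\log(2d)$.
2. Fix an infinite profile and truncate it at each dimension $d$. Then $T^*\le H^{O(1)}\log(2d)$ for all $H\ge2$ and all $d$ **if and only if** $\lambda_i=O(i^{-a})$ for some $a>0$.

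For example, a bound on any finite-order Schatten norm of the negative part of the Hessian gives polynomial cost.

**Theorem 3 (Linear Speedup with One All-Reduce).** Suppose Assumptions 1–4 hold. Suppose also that $F$ attains its minimum $F^*$ and that, for some $0<\mu\le L$ and $r\ge1$,

$$\|\nabla F(x)\|^2\ge2\mu(F(x)-F^*)\ \text{ for all }x,\qquad\lambda_{r+1}\le\mu/8.$$

Let $\kappa=L/\mu$, $\Delta\ge F(x^{(0)})-F^*$, $\beta\in(0,1)$, and

$$P=K+\kappa+r+\log(2d)+\frac1\beta+\frac{\sigma\rho}{L^2}+\frac{L^2}{\sigma\rho}+\frac{\Delta\rho^2}{L^3}.$$

For $T\ge P^C$, each worker can run Algorithm 1 with grid rounding and then minibatch SGD, using at most $T$ samples, so that the average $\bar x$ of the $K$ final models satisfies

$$F(\bar x)-F^*\le\frac{C\sigma^2\log^2T}{\beta\mu KT}$$

with probability at least $1-\beta$.

This is the leading term in the theorem of Naganuma et al. (2025). Their bound needs strong convexity and order $\sqrt{\kappa KT}$ All-Reduce operations for that term to dominate. Theorem 3 needs one All-Reduce and no convexity. In exchange, it uses a Lipschitz Hessian, a uniform variance bound, sample Hessians and a larger threshold on $T$.

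## 7 Discussion and Conclusion

Pseudo-synchronization can provably keep workers together on nonconvex losses. Our construction uses an anchor that moves with the workers and a pull restricted to unstable directions.

**Summary of Contributions**

- Under Assumptions 1–4, Algorithm 1 removes the $r$ largest instability rates at a sample cost polynomial in $r$.
- Theorem 2 shows that, for following gradient descent, this tradeoff is optimal up to constants in the exponent and factors polynomial in $H$ and $\log d$.
- Theorem 3 converts consistency into one-shot linear speedup for a nonconvex class.

**Limitations and Future Work**

First, the batch sizes are far above practical values, and we report no experiments. When one broadcast is affordable, it is a cheaper way to align the workers.

Second, Theorem 2 concerns outputs reachable by perturbed gradient descent. It does not address procedures that may return any stationary point.

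Third, the powers of $H$ and the constants in the exponent do not match. We also do not know whether polynomial time is compatible with a sample cost linear in $r$.

Finally, the analysis does not cover Adam, heterogeneous data, or losses without a Lipschitz Hessian.

## A Missing Proofs

### A.1 Main Result

Put $\chi=2$ for ball rounding and $\chi=\sqrt m$ for grid rounding. We prove Theorem 1 with

$$m=6rH,\qquad\tau=\frac{\ell_-}{8}\sqrt{\frac\beta{rH}},\qquad b=\left\lceil C\chi^2rH^4\beta^{-3}e^{2\alpha H\lambda_{r+1}}\Gamma\right\rceil.\tag{2}$$

The sample count is $T=Hb$.

Section A.2 fixes notation and quoted results. Section A.3 states the lemmas, Section A.4 derives the theorems from them, and Section A.5 proves the lemmas.

### A.2 Basic Definitions

The reference sequence is Algorithm 1 run with exact derivatives and the same seed:

$$y^{(0)}=x^{(0)},\qquad y^{(t+1)}=y^{(t)}-\alpha\nabla F(y^{(t)})-\alpha N_r(\nabla^2F(y^{(t)}))\zeta_t(y^{(t)}).$$

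Higher derivatives are measured in the multilinear operator norm. We use four published facts.

**(F1) Matrix Hoeffding** (Tropp, 2012). If $\hat A$ averages $b$ i.i.d. symmetric $d\times d$ matrices of norm at most $L$, then

$$\Pr(\|\hat A-\mathbb E\hat A\|\ge u)\le2d\,e^{-bu^2/(32L^2)}.$$

Integrating gives $\mathbb E\|\hat A-\mathbb E\hat A\|^2\le32L^2\log(2ed)/b$.

**(F2) Matrix deviation and Dudley's bound** (Vershynin, 2018, Chapters 8–9). Let $\mathcal T\ni0$ be a bounded subset of a Euclidean space, with covering numbers $\mathrm{cov}(\mathcal T,u)$. If $G$ has $D$ rows and independent $\mathcal N(0,1/D)$ entries, then

$$\mathbb E\sup_{x\in\mathcal T}\big|\|Gx\|-\|x\|\big|\le\frac C{\sqrt D}\int_0^\infty\sqrt{\log\mathrm{cov}(\mathcal T,u)}\,du.$$

**(F3) Hypercontractivity** (Nelson, 1973). If $\theta,Z$ are independent $\mathcal N(0,I_q/q)$ vectors and $Y=\theta+\gamma Z$, then $\|\mathbb E[g(Y)\mid\theta]\|_{L^{2+\gamma^2}}\le\|g(Y)\|_{L^2}$.

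**(F4) Quadratic growth** (Karimi et al., 2016). A smooth $\mu$-PL function that attains its minimum satisfies $F(x)-F^*\ge\frac\mu2\mathrm{dist}(x,\arg\min F)^2$.

### A.3 Main Technical Lemmas

The first two lemmas give the upper bound.

**Lemma 1 (Rounded Sketches).** Let $S,Q,\zeta$ be as in one step of Algorithm 1. For fixed vectors $x,y,v$ and a fixed matrix $B$:

1. $\mathbb E\zeta(x)=0$ and $\mathbb E\|B\zeta(x)\|^2\le\tau^2\|B\|_F^2$.
2. $\mathbb ES^\top S=I$ and $\mathbb E\|B(S^\top S-I)v\|^2\le2\|B\|_F^2\|v\|^2/m$.
3. $\Pr(Q(Sx)\ne Q(Sy))\le\chi\|x-y\|/\tau$.

**Lemma 2 (Stability without an Eigengap).** Let $A,A'$ be symmetric with norm at most $L$. Then $\|N_r(A)\|_F\le L\sqrt r$, the spectrum of $A+N_r(A)$ lies in $[s(A),L]$, and

$$\|N_r(A)-N_r(A')\|_F\le3\sqrt r\,\|A-A'\|.$$

The next three lemmas build a loss on which gradient descent repeatedly doubles an encoded estimate of an unknown mean.

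**Lemma 3 (A Smooth Code).** There are universal $c_0,C_0>0$ such that, for all $q,n\ge1$, there are $D\le C_0qn$ and a smooth map $\phi$ from $\{v\in\mathbb R^q:\|v\|\le2^{n+4}\}$ to the unit sphere of $\mathbb R^D$ with the following properties. Its derivatives of orders one to four are bounded by $C_0$, and

$$\|\phi(v)-\phi(v')\|\ge c_0\min\{1,\|v-v'\|\}.\tag{3}$$

**Lemma 4 (Doubling).** There are a universal $\iota\in(0,c_0/24]$, a measurable $\pi:\mathbb R^D\to\mathbb R^q$, and a $C^3$ map $h:\mathbb R^D\to\mathbb R^D$ with the following properties. We have $\|h\|\le1$, and the first three derivatives of $h$ are bounded by $C$. Whenever $\|x-\phi(v)\|\le\iota$ and $\|v\|\le2^{n+2}$,

$$\|\pi(x)-v\|\le\tfrac14,\qquad\|x-\phi(\pi(x))\|\le\iota,\qquad h(x)=\phi(2\pi(x)).$$

**Lemma 5 (The Hard Loss).** There are universal $W,C_1\ge1$ such that, for all $q,n\ge1$, there exist:

- a function $f_0$ of at most $C_1qn^2$ variables, with second and third derivatives bounded by $C_1$;
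- a block $u_0\in\mathbb R^q$ of those variables;
- a measurable decoder $\mathrm{dec}$ with values in $\mathbb R^q$.

They have the following property. Suppose $\|\theta\|\le2$, $\tilde\alpha\le1$, $\tilde\alpha H\ge2W(n+1)$ and $\tilde\alpha H\tilde\varepsilon\le1/W$. Let $x,x'$ be endpoints of $\tilde\varepsilon$-paths from $0$ for $f_0-\langle\theta,u_0\rangle$, with step size $\tilde\alpha$. Then

$$\|\mathrm{dec}(x)-\theta\|\le\tfrac14,\qquad\|x-x'\|\le\iota\ \Longrightarrow\ \|\mathrm{dec}(x)-\mathrm{dec}(x')\|\le2^{-n}.$$

The last lemma shows that such precise agreement is expensive.

**Lemma 6 (Agreement on a Mean).** Let $\theta,Z_1,Z_2$ be independent $\mathcal N(0,I_q/q)$ vectors, and let $\gamma>0$. Let $\hat\theta_i$ be a function of $Y_i=\theta+\gamma Z_i$ and of randomness independent of $(\theta,Z_1,Z_2)$, which may be shared. For $0\le\eta\le1/8$,

$$\Pr\big(\|\hat\theta_1-\theta\|\le\tfrac14,\ \|\hat\theta_1-\hat\theta_2\|\le\eta\big)\le2\exp\big(8\eta q-\tfrac q7\min\{\gamma^2,1\}\big).$$

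### A.4 Proofs of the Theorems

#### A.4.1 Proof of Theorem 1

Fix a worker and let $e_t=x_k^{(t)}-y^{(t)}$. Write $\lambda=\lambda_{r+1}$ and $\bar\delta=\ell_-/(2H)$. Say that step $t$ *matches* if $Q_t(S_tx_k^{(t)})=Q_t(S_ty^{(t)})$. Let $\mathcal A_t$ be the event that every step $s<t$ matches and has $\|e_s\|\le\bar\delta$. Put $V_t=\mathbb E[\|e_t\|^2\mathbf 1_{\mathcal A_t}]$.

**One step.** Condition on everything before step $t$. Abbreviate $x=x_k^{(t)}$, $y=y^{(t)}$, $e=e_t$, $A=\nabla^2F(y)$ and $N=N_r(A)$. Assumption 3 gives

$$\nabla F(x)-\nabla F(y)=Ae+R,\qquad\|R\|\le\tfrac\rho2\|e\|^2.$$

Define, whether or not the step matches,

$$M=(\hat g-\nabla F(x))+N(S_t^\top S_t-I)e+(N_r(\hat A)-N)\zeta_t(x),$$

$$\tilde e=(I-\alpha(A+N))e-\alpha R-\alpha M.$$

If the step matches, then $\zeta_t(x)-\zeta_t(y)=S_t^\top S_te$, and so $e_{t+1}=\tilde e$.

The batch is independent of $(S_t,Q_t)$. By Lemma 1, all three terms of $M$ therefore have conditional mean zero. Lemmas 1 and 2, (F1) and Assumption 3 give

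$$\mathbb E\|M\|^2\le3\left[\frac{\sigma^2}b+\frac{2rL^2}m\|e\|^2+18r\tau^2\left(\frac{32L^2\log(2ed)}b+\rho^2\|e\|^2\right)\right].$$

Using (2), $\alpha L\le1$ and $\alpha\rho\ell_-\le1$, we obtain

$$\alpha^2\mathbb E\|M\|^2\le\frac2H\|e\|^2+\frac{27\ell_-^2\Gamma}b.$$

Lemma 2 also gives $\|I-\alpha(A+N)\|\le1+\alpha\lambda$. If $\|e\|\le\bar\delta$, then $\alpha\|R\|\le\|e\|/(4H)$. In that case,

$$\mathbb E\|\tilde e\|^2\le(1+\alpha\lambda)^2\Big(1+\frac3H\Big)\|e\|^2+\frac{27\ell_-^2\Gamma}b.$$

**Iteration.** We have

$$\|e_{t+1}\|^2\mathbf 1_{\mathcal A_{t+1}}\le\|\tilde e\|^2\,\mathbf 1_{\mathcal A_t}\,\mathbf 1_{\{\|e_t\|\le\bar\delta\}}.$$

Both indicators on the right are determined before step $t$. Since $V_0=0$, it follows that for all $t\le H$,

$$V_t\le V:=\frac{27\exp(3+2\alpha H\lambda)H\ell_-^2\Gamma}b\le\frac{\ell_-^2\beta^3}{1024\,\chi^2rH^3}.$$

The last inequality holds when the constant in (2) is large enough.

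**First failure.** The probability that the first failure is a gap larger than $\bar\delta$ is at most $HV/\bar\delta^2\le\beta/4$. By Lemma 1 and Cauchy–Schwarz, the probability that it is a mismatch is at most $H\chi\sqrt V/\tau\le\beta/4$. Outside these events, $\|e_t\|\le\bar\delta\le\delta/2$ for all $t\le H$.

**The path property.** The corrections $N_r(\hat A)\zeta_t(x)$ and $N\zeta_t(y)$ each have second moment at most $rL^2\tau^2\le\beta\varepsilon^2/(64H)$. The probability that any of these $2H$ vectors has norm above $\varepsilon/2$ is at most $\beta/8$. The probability that some gradient error exceeds $\varepsilon/2$ is at most $4H\sigma^2/(b\varepsilon^2)\le\beta/4$. The four failure probabilities sum to less than $\beta$. ∎

#### A.4.2 Proof of Theorem 2

Translate so that $x^{(0)}=0$, and set

$$\tilde\alpha=\frac{\alpha\lambda_r}{C_1},\quad n=\Big\lfloor\frac{\tilde\alpha H}{2W}\Big\rfloor-1,\quad q=\Big\lfloor\frac r{C_1n^2}\Big\rfloor,\quad\ell=\max\{W,1/\iota\}H\ell_+,\quad\tilde\sigma=\frac{C_1\sigma}{\lambda_r\ell}.$$

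The hypotheses ensure that $7\le n\le H$, $n\ge c\alpha H\lambda_r$ and $q\ge42$.

Take $f_0$ from Lemma 5, and extend it to $\mathbb R^d$ by ignoring the extra coordinates. Let $u_0(x)$ be the distinguished block of $x$, and define

$$f(x,\xi)=\frac{\lambda_r\ell^2}{C_1}\Big(f_0(x/\ell)-\langle\xi,u_0(x/\ell)\rangle\Big),\qquad\xi\sim\mathcal N(\theta,\tilde\sigma^2I_q/q).$$

The Hessian has norm at most $\lambda_r$ and rank at most $r$. Its Lipschitz constant is at most $\lambda_r/\ell\le\rho$. The gradient variance is $\sigma^2$. Thus Assumptions 1–4 hold for every $\theta$.

Dividing an $\varepsilon$-path by $\ell$ gives a $\tilde\varepsilon$-path for $f_0-\langle\theta,u_0\rangle$ with step size $\tilde\alpha$, where $\tilde\alpha H\tilde\varepsilon=\alpha H\varepsilon/\ell\le1/W$. Also $\delta/\ell\le\iota$.

Draw $\theta\sim\mathcal N(0,I_q/q)$, so that $\Pr(\|\theta\|>2)\le1/4$. Each worker's sample mean has the form $Y_i$ of Lemma 6, with $\gamma^2=\tilde\sigma^2/T$. The centered samples are independent of $\theta$ and of both means, so they count as auxiliary randomness.

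Apply the decoder to the rescaled outputs. By Lemmas 5 and 6, the workers are consistent with probability at most

$$\tfrac14+2\exp\big(8q2^{-n}-\tfrac q7\min\{\gamma^2,1\}\big).$$

If $\gamma^2\ge112/\min\{q,2^n\}$, then $\min\{\gamma^2,1\}\ge\max\{112\cdot2^{-n},42/q\}$. The probability is then at most $\frac14+2e^{-3}<\frac12$, so the procedure fails for some $\theta$. Hence

$$T^*\ge\tilde\sigma^2\min\{q,2^n\}/112.$$

It remains to substitute $q\ge cr/H^2$, $n\ge c\alpha H\lambda_r$ and $\tilde\sigma\ge c\sigma/(LH\ell_+)$. ∎

#### A.4.3 Proof of Corollary 1

Theorem 1 with $\beta=1/4$ and Theorem 2 give, for every $r\le d$,

$$c'H^{-4}\min\{r,e^{c\alpha H\lambda_r}\}\le T^*\le C'H^5re^{2\alpha H\lambda_{r+1}}\log(2d).\tag{4}$$

If a hypothesis of Theorem 2 fails, the minimum on the left is $O(H^2)$, and the left inequality follows from $T^*\ge1$.

Minimizing the right side gives the upper bound in terms of $\Lambda$. For the lower bound, we may assume $\Lambda>0$. Let $r\ge2$ be the least integer with $\log r\ge\Lambda/2$. The definition of $\Lambda$, applied at $r-1$, gives $\alpha H\lambda_r>\Lambda/2$. In particular $r\le d$, and (4) applies.

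Item 1 is immediate from (4). For item 2, if $\lambda_i=O(i^{-a})$, take $r=\min\{d,\lceil H^{1/a}\rceil\}$.

Conversely, suppose $T^*\le H^p\log(2d)$ for a constant $p\ge0$. Take $d=r$ and $H=\lceil r^{1/(2p+8)}\rceil$. Then (4) gives $\min\{r,e^{cH\lambda_r/L}\}=O(\sqrt r\log r)$. For large $r$ this forces $\lambda_r\le L\log r/(cH)$, which decays polynomially. ∎

#### A.4.4 Proof of Theorem 3

Rescale the variables and the loss so that $L=\rho=1$. Then $\mu=1/\kappa$, and $\sigma,1/\sigma,\Delta\le P$. All comparisons below hold for $T\ge P^C$ with $C$ large enough.

**Phase 1: reaching a common minimizer.** Apply Theorem 1 with failure probability $\beta/(3K)$ and

$$\alpha=1,\qquad\varepsilon=\delta=T^{-3/8},\qquad H=\lceil\kappa\log(P/\varepsilon^2)\rceil.$$

Since $e^{2H\lambda_{r+1}}\le2(P/\varepsilon^2)^{1/4}$, the sample cost is at most

$$P^{O(1)}\varepsilon^{-5/2}\log^6T=P^{O(1)}T^{15/16}\log^6T\le T/2.$$

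With probability at least $1-\beta/3$, the conclusion holds for all workers. Then (1) and the PL inequality give

$$F(y^{(H)})-F^*\le e^{-H/\kappa}\Delta+\kappa\varepsilon^2/2\le2\kappa\varepsilon^2.$$

By (F4), all workers are within $R_0=3\kappa\varepsilon$ of one minimizer $x^*$. Condition on such an outcome.

Let $A=\nabla^2F(x^*)$. Expanding the PL inequality along eigenvectors at $x^*$ shows that the spectrum of $A$ lies in $\{0\}\cup[\mu,1]$.

**Phase 2: reducing the noise.** Each worker takes $n=\lceil\kappa\log T\rceil$ SGD steps with step size $1$ and batch size $b'=\lfloor T/(2n)\rfloor$. Its displacement from $x^*$ is

$$v_t=(I-A)^tv_0-\sum_{s<t}(I-A)^{t-1-s}U_s-w_t,\qquad w_t=\sum_{s<t}(I-A)^{t-1-s}\nu_s.$$

Here $\|U_s\|\le\|v_s\|^2/2$, and the $\nu_s$ are martingale differences with second moment at most $\sigma^2/b'$.

The probability that $\|w_t\|>R_0$ for some worker and some $t\le n$ is at most $Kn^2\sigma^2/(b'R_0^2)\le\beta/3$. Outside this event, $5nR_0\le1$ and induction give $\|v_t\|\le3R_0$. The sum involving $U_s$ then has norm at most $5nR_0^2$.

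Let $\bar w$ be the average of $w_n$ over the workers. They are independent given Phase 1, so

$$\mathbb E[\bar w^\top A\bar w]\le\frac{\sigma^2}{Kb'}\sum_{s<n}\max_{a\in[0,1]}a(1-a)^{2s}\le\frac{\sigma^2}{Kb'}\sum_{s<n}\frac1{2s+1}\le\frac{C\sigma^2\log^2T}{\mu KT}.$$

By Markov's inequality, $\bar w^\top A\bar w$ exceeds $3/\beta$ times this bound with probability at most $\beta/3$.

The spectral gap gives $\|A(I-A)^{2n}\|\le T^{-2}$. Taylor's theorem at $x^*$ now yields

$$F(\bar x)-F^*\le\tfrac32\big(T^{-2}R_0^2+25n^2R_0^4+\bar w^\top A\bar w\big)+5R_0^3.$$

The terms without $\bar w$ total at most $P^{O(1)}T^{-9/8}\le\sigma^2/(\mu KT)$. ∎

### A.5 Proofs of the Main Technical Lemmas

#### A.5.1 Proof of Lemma 1

For any fixed input $w$, the residual $w-Q(w)$ is uniform on a centered cube or ball, and has norm at most $\tau\sqrt m$. Its law does not depend on $w$. Hence $z=Sx-Q(Sx)$ is independent of $S$. Given $z$, the vector $\zeta(x)=S^\top z$ is $\mathcal N(0,\|z\|^2I/m)$. This proves item 1.

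For a standard Gaussian vector $g$, the vector $g\langle g,v\rangle$ has mean $v$ and covariance $\|v\|^2I+vv^\top$. Since $S^\top Sv$ averages $m$ independent copies, item 2 follows.

For item 3, grid rounding separates $w,w'$ with probability at most $\|w-w'\|_1/(2\tau)\le\sqrt m\|w-w'\|/\tau$. For ball rounding, let $\mathcal B,\mathcal B'$ be the balls around $w,w'$. Then

$$\Pr(Q(w)=Q(w'))=\frac{|\mathcal B\cap\mathcal B'|}{|\mathcal B\cup\mathcal B'|}.\tag{5}$$

Every line parallel to $w-w'$ meets $\mathcal B\setminus\mathcal B'$ in length at most $\|w-w'\|$. The ratio of the unit-ball volumes in dimensions $m-1$ and $m$ is at most $\sqrt m$. So the separation probability is at most $2|\mathcal B\setminus\mathcal B'|/|\mathcal B|\le2\|w-w'\|/\tau$. Finally, $\mathbb E\|S(x-y)\|\le\|x-y\|$. ∎

#### A.5.2 Proof of Lemma 2

The first two claims follow by diagonalizing $A$, since $N_r(A)$ has rank at most $r$ and norm at most $L$.

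For the third, assume $s=s(A)\le s'=s(A')$, and put $X=(sI-A)_+-(sI-A')_+$. This matrix has rank at most $2r$. Taking the positive part is the Frobenius projection onto a closed convex cone, so it is firmly nonexpansive. Therefore

$$\|X\|_F^2\le\langle X,A'-A\rangle\le\sqrt{2r}\,\|X\|_F\|A-A'\|.$$

By Weyl's inequality, we also have

$$\|(s'I-A')_+-(sI-A')_+\|_F\le\sqrt r\,(s'-s)\le\sqrt r\,\|A-A'\|.$$

Adding the two bounds gives the constant $1+\sqrt2\le3$. ∎

#### A.5.3 Proof of Lemma 3

Let $g\sim\mathcal N(0,I_q)$, and view $\phi_0(v)=(\cos\langle g,v\rangle,\sin\langle g,v\rangle)$ as a unit vector in $L^2$. Then

$$\langle\phi_0(v),\phi_0(v')\rangle=e^{-\|v-v'\|^2/2},\qquad\|\mathrm D^i\phi_0(v)[a_1,\dots,a_i]\|^2=\mathbb E\prod_{j\le i}\langle g,a_j\rangle^2.$$

So the first five derivatives have universal bounds, and $\mathrm D\phi_0(v)$ is an isometry whose range is orthogonal to $\phi_0(v)$.

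Let $\mathcal T_0$ consist of the vectors $\mathrm D^i\phi_0(v)[a_1,\dots,a_i]$ with $0\le i\le4$, $\|v\|\le2^{n+4}$ and $\|a_j\|\le1$. This set is compact and universally bounded. Its parametrization is Lipschitz, so $\log\mathrm{cov}(\mathcal T_0,u)\le Cq(n+\log(1/u))$ for $u\le1$.

Fix $\omega\le1/10$. Project onto a finite-dimensional subspace that approximates $\mathcal T_0$ sufficiently well. Apply (F2) to the sums and differences of the projected vectors, and polarize. This gives a bounded linear map $G$ into $\mathbb R^D$, with $D\le Cqn/\omega^2$, that changes inner products on $\mathcal T_0$ by at most $\omega$.

Set $\phi=G\phi_0/\|G\phi_0\|$. Its first four derivatives have bounds independent of $\omega$. For a unit vector $a$,

$$\|\mathrm D\phi(v)a\|^2\ge\frac{1-\omega}{1+\omega}-\frac{\omega^2}{(1-\omega)^2}\ge\frac12.$$

Taylor's theorem gives (3) for $\|v-v'\|\le c_1$, with $c_1>0$ independent of $\omega$. For larger distances,

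$$\langle\phi(v),\phi(v')\rangle\le\frac{e^{-c_1^2/2}+\omega}{1-\omega}.$$

This is bounded away from $1$ for a small universal $\omega$, which proves (3). ∎

#### A.5.4 Proof of Lemma 4

Put $R=2^{n+2}$. Let $O$ be the open set of points $x$ with $\|x-\phi(v)\|<3\iota$ for some $\|v\|<2R-1$.

For such a pair, (3) places every minimizer of $v'\mapsto\frac12\|x-\phi(v')\|^2$ within $6\iota/c_0\le1/4$ of $v$. On that ball, the Hessian of this function satisfies

$$\mathrm D\phi^\top\mathrm D\phi-\langle x-\phi,\mathrm D^2\phi\rangle\succeq\tfrac12c_0^2I$$

when $\iota$ is small. The minimizer $\pi(x)$ is therefore unique, and it is continuous in $x$ by compactness.

It solves $\mathrm D\phi(\pi)^\top(x-\phi(\pi))=0$, so it is smooth by the implicit function theorem. Differentiating this identity up to three times involves only the inverse of the Hessian above and the first four derivatives of $\phi$. Hence the first three derivatives of $\pi$ have universal bounds on $O$.

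Choose smooth cutoffs $\chi_1,\chi_2$ with values in $[0,1]$. Let $\chi_1$ equal $1$ on $[0,2\iota^2]$ and vanish beyond $4\iota^2$. Let $\chi_2$ equal $1$ on $[0,3/2]$ and vanish beyond $2$. On $O$, define

$$h(x)=\chi_1\big(\|x-\phi(\pi(x))\|^2\big)\,\chi_2\big(\|\pi(x)\|^2/R^2\big)\,\phi(2\pi(x)).$$

The support of $h$ is a compact subset of $O$. Extend $h$ and $\pi$ by zero. Both cutoffs equal $1$ at the points in the statement, and the claims follow. ∎

#### A.5.5 Proof of Lemma 5

**Construction.** The variables are a clock $z\in\mathbb R$, a block $u_0\in\mathbb R^q$, and blocks $u_1,\dots,u_n\in\mathbb R^D$.

Let $\chi_3$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,9]$ and to $0$ beyond $16$. Put

$$\mathrm{cl}(u)=\chi_3(\|u\|^2)u,\qquad h_1(u_0)=\chi_3(\|u_0\|^2)\phi(2u_0),\qquad h_j=h\quad(j\ge2).$$

Let $\psi_1$ be a fixed smooth probability density supported in $(0,1)$, and let $\psi(z)=\psi_1(z/W)/W$. Define

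$$f_0=-z+\tfrac12\|u_0\|^2-\sum_{j=1}^n\psi(z-jW)\,\langle\mathrm{cl}(u_j),h_j(u_{j-1})\rangle,\qquad\mathrm{dec}=2^{-n}\pi(u_n).$$

At most one summand is active at any $z$, so the second and third derivatives have universal bounds. Below, the implied constants do not depend on $W$, which is chosen large at the end.

**The clock.** Along a $\tilde\varepsilon$-path, the perturbations have total norm at most $1/W$, and $\tilde\varepsilon\le1/W$. Each step increases $z$ by $\tilde\alpha(1+O(1/W))$. Thus $z$ passes $(n+1)W$ by time $H$.

Call the steps with $z^{(t)}\in[jW,(j+1)W)$ *stage $j$*. For $1\le j\le n$, the weights $w_t=\tilde\alpha\psi(z^{(t)}-jW)$ in stage $j$ sum to $1+O(1/W)$. Indeed, up to the clock's relative error they form a Riemann sum for $\psi$, whose total variation is $O(1/W)$.

Stage $0$ lasts at least $W/(2\tilde\alpha)$ steps. It ends with $\|u_0-\theta\|\le2e^{-W/2}+1/W$. For $j\ge1$, the block $u_j$ has zero gradient before stage $j$, so it enters that stage with norm at most $1/W$.

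**One stage.** For $j=1$, let $p=v_0=\theta$. For $j\ge2$, let $p$ be the value of $u_{j-1}$ at the start of stage $j$, and let $v_{j-1}=\pi(p)$. We show by induction that

$$h_j(p)=\phi(2v_{j-1}),\qquad\|2^{-(j-1)}v_{j-1}-\theta\|\le\tfrac14(1-2^{-(j-1)}).\tag{6}$$

This is clear for $j=1$. Suppose it holds for $j$. The function $\|h_j\|^2$ attains its maximum value $1$ at $p$, so $\mathrm Dh_j(p)^\top h_j(p)=0$.

Let $a_t$ be the sum of the weights used so far in the stage, and put

$$E_t=\|u_{j-1}^{(t)}-p\|+\|u_j^{(t)}-a_th_j(p)\|.$$

Initially $E_t=O(1/W)$. While $E_t\le1/2$, the map $\mathrm{cl}$ is the identity near $u_j$. A gradient step then has the following effects:

- It adds $w_th_j(u_{j-1})=w_th_j(p)+O(w_tE_t)$ to $u_j$.
- It adds $w_t\,\mathrm Dh_j(u_{j-1})^\top u_j=O(w_tE_t)$ to $u_{j-1}$.
- When $j=1$, it also adds $-\tilde\alpha(u_0-\theta)$ to $u_0$, which contracts $u_0-p$.

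Therefore $E_{t+1}\le(1+Cw_t)E_t+2\tilde\alpha\tilde\varepsilon$. The weights sum to at most $2$, so $E_t=O(1/W)$ throughout the stage. At its end,

$$\|u_j-\phi(2v_{j-1})\|=O(1/W).$$

For $j=n$, this remains true until time $H$, because $u_n$ has no further gradient.

Choose $W$ so that this error is at most $\iota$. By (6), $\|2v_{j-1}\|\le2^{n+2}$. Lemma 4 then gives $\|v_j-2v_{j-1}\|\le1/4$, where $v_n=\pi(u_n^{(H)})$. For $j<n$, it also gives (6) at $j+1$.

**Decoding.** Summing the errors yields $\|\mathrm{dec}(x)-\theta\|\le1/4$. Suppose a second endpoint, with corresponding vector $v_n'$, is within distance $\iota$. Lemma 4 gives $\|\phi(v_n)-\phi(v_n')\|\le3\iota<c_0$. By (3), $\|v_n-v_n'\|\le1$, so the decoded values differ by at most $2^{-n}$. ∎

#### A.5.6 Proof of Lemma 6

Let $\mathcal E$ be the event in the statement. Apply one independent ball rounding $Q$ of radius $1/8$ to both estimates. On $\mathcal E$, the intersection of the two balls contains a ball of radius $1/8-\eta/2$. By (5), the rounded values agree with conditional probability at least $\frac12(1-4\eta)^q\ge\frac12e^{-8\eta q}$. Thus

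$$\tfrac12e^{-8\eta q}\Pr(\mathcal E)\le\Pr\big(Q(\hat\theta_1)=Q(\hat\theta_2),\ \|Q(\hat\theta_1)-\theta\|\le\tfrac38\big).\tag{7}$$

Condition on $Q$ and on all auxiliary randomness. For each of the countably many values $w$ of $Q$, set

$$g_{i,w}(\theta)=\Pr(Q(\hat\theta_i)=w\mid\theta),\qquad p_{i,w}=\Pr(Q(\hat\theta_i)=w).$$

The density of $\theta$ is at most $(q/2\pi)^{q/2}$, and the unit ball has volume at most $(2\pi e/q)^{q/2}$. Hence

$$\Pr(\|\theta-w\|\le3/8)\le(3\sqrt e/8)^q\le e^{-3q/7}.$$

By (F3), $\|g_{i,w}\|_{L^{2+\gamma^2}}\le\sqrt{p_{i,w}}$. The two estimates are independent given $\theta$. Hölder's inequality therefore bounds the right side of (7) by

$$\sum_w\mathbb E\big[g_{1,w}\,g_{2,w}\,\mathbf 1_{\{\|\theta-w\|\le3/8\}}\big]\le\exp\Big(-\frac{3q}7\cdot\frac{\gamma^2}{2+\gamma^2}\Big)\sum_w\sqrt{p_{1,w}\,p_{2,w}}.$$

The last sum is at most $1$ by Cauchy–Schwarz, and $\gamma^2/(2+\gamma^2)\ge\min\{\gamma^2,1\}/3$. Combining this with (7) proves the lemma. ∎
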